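# Capacitability of Borel Elements in Ordered Banach Spaces and C\*-Algebras

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and problem setting

This paper shows that Choquet's capacitability theorem for Borel sets does not depend on a lattice structure. A form of it holds in every ordered Banach space with a closed generating cone, and it turns monotone limit theorems for linear programs into duality theorems.

Throughout, $E$ is a real Banach space and $E_+$ is a closed convex cone with $E=E_+-E_+$. We put $W=E^*$ and $Z=W^*\supset E$, write $w(z)$ for the pairing, and set

$$Q^+=\{w\in W;\ w\ge 0\text{ on }E_+\},\qquad Q=\{z\in Z;\ w(z)\ge0\text{ for all }w\in Q^+\}.$$

Then $Q\cap E=E_+$. We write $z\le z'$ if $z'-z\in Q$. Convergence in $Z$ refers to $\sigma(Z,W)$, and $z_n\uparrow z$, $z_n\downarrow z$ denote monotone convergence.

Let $\mathcal B$ be the smallest subset of $Z$ that contains $E$ and the limits of its own convergent monotone sequences. We call its members *Borel elements*. Let $\mathcal B_w\supset\mathcal B$ be defined in the same way with all convergent sequences.

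If $E=C(F)$ with $F$ compact and metrizable, both classes consist of the bounded Borel functions. If $E$ is the self-adjoint part of a C\*-algebra, $\mathcal B$ is the self-adjoint part of Pedersen's Borel envelope [14], and $\mathcal B_w$ is that of Davies' envelope [7].

Let $P$ be a convex cone in a real linear space $X$, let $A:X\to Z$ be linear, and let $y_0$ be a linear functional on $X$. The program $(A,P,Q,y_0,z)$ and its dual have the values

$$M(z)=\inf\{y_0(x);\ x\in P,\ Ax\ge z\},\qquad M^*(z)=\sup\{w(z);\ w\in S^*\},$$

where $S^*=\{w\in Q^+;\ w(Ax)\le y_0(x)\text{ for all }x\in P\}$.

M. Yamasaki [17] studied whether $M(z_n)\to M(z)$ when $z_n\uparrow z$ or $z_n\downarrow z$. These are his conditions (V.2) and (II.2), and they correspond to the two continuity axioms of a capacity. For increasing sequences he derived convergence from duality, and he showed that convergence can fail. We ask whether, conversely, it implies capacitability and duality. Our results are as follows.

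(I) If an increasing functional on $\mathcal B$ is continuous along increasing sequences, every Borel element can be approximated from inside by a decreasing sequence in $E$ (Theorem 1). The functional need not be convex or subadditive.

(II) For every capacity on a unital C\*-algebra, the capacity of a positive Borel operator is the supremum of the capacities of its positive upper semicontinuous minorants (Theorem 2).

(III) Suppose that $S^*$ is nonempty and $\sigma(W,E)$-compact, and that $M=M^*$ on $E$. Then $M=M^*$ on $\mathcal B$ if and only if $M$ is continuous along increasing sequences in $\mathcal B$ (Theorem 3).

(IV) Duality holds on $\mathcal B_w$ for covering programs that satisfy an interior point condition, a reflexivity condition and a domination condition (Theorem 4). This applies to noncommutative Dirichlet capacities, and it gives Kellerer's duality theorem for two unital C\*-algebras, with semicontinuous potentials (Theorem 5).

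Choquet's theorem [5], in its abstract and functional forms as well [3; 8], is proved for lattices of sets or functions. Yamasaki [16] treated capacitability for linear programs in potential theory. For C\*-algebras the closest result we know concerns a single state: Borel operators are universally measurable [14, §§ 4.3, 4.5]. Haagerup [10] obtained a dual representation of weights on von Neumann algebras from continuity along increasing nets, and Choi and Jo [4] showed that this fails for subadditive weights. We have found no capacitability theorem for general capacities outside lattices. We treat Borel elements only, and claim no analogue for Souslin sets.

## § 2. Preliminaries

The classes $\mathcal B$ and $\mathcal B_w$ are linear spaces. Indeed, $\{z;\ z+z'\in\mathcal B\}$ is closed under monotone limits. It therefore contains $\mathcal B$, first for $z'\in E$ and then for $z'\in\mathcal B$. Scalar multiples and $\mathcal B_w$ are handled alike.

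Three known results will be needed.

PROPOSITION 1 (Krein–Šmulian; see [2]). *There is a constant $\kappa$ such that each $a\in E$ satisfies $a\le e$ for some $e\in E_+$ with $\|e\|\le\kappa\|a\|$.*

PROPOSITION 2 (Fan [9]). *Let $S\subset W$ and $C\subset E$ be nonempty and convex, with $S$ compact for $\sigma(W,E)$. Then*

$$\max_{w\in S}\inf_{a\in C}w(a)=\inf_{a\in C}\max_{w\in S}w(a).$$

PROPOSITION 3 (Pedersen [14, 4.5.4]). *If $E$ is the self-adjoint part of a C\*-algebra $\mathfrak A$, then $\mathcal B$ is the self-adjoint part of a C\*-subalgebra of $\mathfrak A^{**}$.*

## § 3. The case of a general cone

As in the classical proofs [5; 8], we make countably many successive choices, each of which loses little capacity. Those proofs combine the choices by intersection. We subtract the errors instead, and then restore the missing interpolation property up to a further error.

Call a set $\mathcal R\subset\mathcal B\cap Q$ *admissible* if $0\in\mathcal R$ and if, whenever $r\in\mathcal R$ and $s_m\downarrow0$ in $\mathcal B$, we have $r+s_m\in\mathcal R$ for some $m$.

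We begin with

LEMMA 1. *For every $f\in\mathcal B$ there are a countable set $H\subset E$ and a list $s^1,s^2,\dots$ of sequences in $\mathcal B$, with $s^i_m\downarrow0$ as $m\to\infty$, having the following property. For every choice of indices $m(1),m(2),\dots$, the set*

$$H'=\Big\{b\in H;\ f-\sum_{i\le j}s^i_{m(i)}\le b\ \text{ for some }j\Big\}$$

*is nonempty, and $\inf_{b\in H'}w(b)\le w(f)$ for every $w\in Q^+$.*

PROOF. For $f\in E$, take $H=\{f\}$ and $s^i_m=0$. It remains to show that the property passes to monotone limits.

Suppose that each $f_n$ has it. Let $H$ be the union of the corresponding sets, and merge the corresponding lists into one list. All terms $s^i_m$ are positive, so an initial sum from one of the old lists is dominated by an initial sum from the new list.

Suppose that $f_n\downarrow f$. Since $f\le f_n$, the set $H'$ for $f$ contains the set $H'$ for each $f_n$. Hence $\inf_{H'}w\le\inf_nw(f_n)=w(f)$.

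Suppose that $f_n\uparrow f$. Insert the sequence $s^1_m=f-f_m$ at the head of the list. Given the indices, put $n=m(1)$. Then $f-s^1_{m(1)}=f_n$, so the set $H'$ for $f$ contains that for $f_n$. Hence $\inf_{H'}w\le w(f_n)\le w(f)$. ∎

The next lemma takes the place of the infimum of two elements.

LEMMA 2. *Let $\mathcal R$ be admissible, $r\in\mathcal R$, $f\in\mathcal B$ and $\varepsilon>0$. Suppose that $a,b\in E$ both dominate $f-r$. Then there are $r'\in\mathcal R$, $c\in E$ and $e\in E_+$ such that*

$$r'\ge r,\qquad \|e\|<\varepsilon,\qquad f-r'\le c,\qquad c\le a+e,\qquad c\le b+e.$$

PROOF. Apply Lemma 1 to $h=f-r$. Choose the indices successively so that $r+\sum_{i\le j}s^i_{m(i)}\in\mathcal R$ for all $j$. Let $C$ be the convex hull of the resulting set $H'$. Each $c\in C$ dominates $f-r'$ for some $r'\in\mathcal R$ with $r'\ge r$.

We claim that $(0,0)$ lies in the norm closure of the convex set

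$$G=\{(c-a+u,\ c-b+v);\ c\in C,\ u,v\in E_+\}.$$

Otherwise there are $w_1,w_2\in W$ and $\delta>0$ with

$$w_1(c-a+u)+w_2(c-b+v)\ge\delta$$

for all such $c,u,v$. This forces $w_1,w_2\in Q^+$. For $w=w_1+w_2$ and all $c\in H'$ we then have

$$w(c)\ge\delta+w_1(a)+w_2(b)\ge\delta+w(h),$$

which contradicts Lemma 1.

Thus some $c\in C$ satisfies $c-a\le g_1$ and $c-b\le g_2$, with $g_1,g_2\in E$ as small in norm as we please. By Proposition 1 we may dominate $g_1,g_2$ by small elements $e_1,e_2\in E_+$. Take $e=e_1+e_2$. ∎

LEMMA 3. *Let $\mathcal R$ be admissible, and let $f_1\ge f_2\ge\cdots$ be a sequence in $\mathcal B$, not necessarily bounded. Then there are $a_1\ge a_2\ge\cdots$ in $E$ and $r_j\in\mathcal R$ such that $f_j-r_j\le a_j$ for all $j$, and*

$$\inf_jw(a_j)\le\inf_nw(f_n)\qquad\text{for all }w\in Q^+.$$

PROOF. Apply Lemma 1 to every $f_n$. Merge the lists into one list $s^1,s^2,\dots$, and let $H$ be the union of the countable sets. Let $b_1,b_2,\dots$ run through $H$, taking each value infinitely often.

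We construct $r_j\in\mathcal R$ and $c_j\in E$ with $f_j-r_j\le c_j$, where $f_0=f_1$. To obtain $r_0$ and $c_0$, apply Lemma 1 separately to $f_1$, choosing the indices so that all initial sums lie in $\mathcal R$.

At step $j\ge1$, choose $m(j)$ so that

$$\rho_j=r_{j-1}+s^j_{m(j)}\in\mathcal R.$$

Then $f_j-\rho_j\le c_{j-1}$. If also $f_j-\rho_j\le b_j$, Lemma 2 gives $r_j\ge\rho_j$ in $\mathcal R$, $c_j\in E$ and $e_j\in E_+$ such that

$$\|e_j\|<2^{-j},\qquad f_j-r_j\le c_j,\qquad c_j\le c_{j-1}+e_j,\qquad c_j\le b_j+e_j.$$

If not, put $r_j=\rho_j$, $c_j=c_{j-1}$ and $e_j=0$. The elements

$$a_j=c_j+\sum_{i>j}e_i$$

belong to $E$, decrease, and dominate $f_j-r_j$.

Fix $n$, $w\in Q^+$ and $\varepsilon>0$. By Lemma 1 there are $b\in H$ and $j_0\ge n$ with

$$f_n-\sum_{i\le j_0}s^i_{m(i)}\le b,\qquad w(b)<w(f_n)+\varepsilon .$$

By construction $\rho_j\ge\sum_{i\le j}s^i_{m(i)}$. Hence $f_j-\rho_j\le b$ for all $j\ge j_0$. For the infinitely many such $j$ with $b_j=b$, we therefore have $a_j\le b+\sum_{i\ge j}e_i$. It follows that $\inf_jw(a_j)\le w(b)<w(f_n)+\varepsilon$. ∎

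Our main result is

THEOREM 1. *Let $\gamma:\mathcal B\to[-\infty,\infty]$ be increasing, and suppose that $\gamma(z_n)\to\gamma(z)$ whenever $z_n\uparrow z$ in $\mathcal B$. If $f\in\mathcal B$ and $\gamma(f)>t$, there is a decreasing sequence $\{a_j\}$ in $E$ such that*

$$\gamma(a_j)>t\ \text{ for all }j,\qquad \inf_jw(a_j)\le w(f)\ \text{ for all }w\in Q^+.$$

PROOF. The set $\mathcal R=\{r\in\mathcal B\cap Q;\ \gamma(f-r)>t\}$ is admissible, because $s_m\downarrow0$ implies $f-r-s_m\uparrow f-r$. Apply Lemma 3 with $f_n=f$. ∎

For a general cone the sequence $\{a_j\}$ cannot always be chosen bounded (Example 3).

## § 4. The case of a C\*-algebra

Let $\mathfrak A$ be a unital C\*-algebra, $E$ its self-adjoint part, and $\mathcal B_+=\mathcal B\cap Q$. Let $\mathcal K$ be the set of limits of decreasing sequences in $\mathfrak A_+$. Its members are positive and upper semicontinuous on the state space.

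A *capacity* is an increasing map $\gamma:\mathcal B_+\to[0,\infty]$ such that $\gamma(x_n)\to\gamma(x)$ in each of two cases:

- $x_n\uparrow x$ with $x_n\in\mathcal B_+$;
- $x_n\downarrow x$ with $x_n\in\mathfrak A_+$.

To obtain bounded positive approximants we pass to inverses, a device familiar from [10] and [14].

LEMMA 4. *Let $\{l_j\}$ be an increasing sequence of positive invertible elements of $\mathfrak A$, and let $y\in\mathfrak A^{**}$ be positive and invertible. If $w(y)\le\sup_jw(l_j)$ for all $w\in Q^+$, then $\lim_jl_j^{-1}\le y^{-1}$.*

PROOF. Put $k=\lim l_j^{-1}$. From $k\le l_j^{-1}$ we get $k^{1/2}l_jk^{1/2}\le1$. For each state $w$, apply the hypothesis to the normal positive functional $w(k^{1/2}\cdot k^{1/2})$. This gives $k^{1/2}yk^{1/2}\le1$, which is equivalent to $k\le y^{-1}$. ∎

THEOREM 2. *For every capacity $\gamma$ on a unital C\*-algebra and every $x\in\mathcal B_+$,*

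$$\gamma(x)=\sup\{\gamma(k);\ k\in\mathcal K,\ k\le x\}.$$

*In particular, a capacity is determined by its values on $\mathfrak A_+$.*

PROOF. Let $t<\gamma(x)$. For $r\in\mathcal B_+$ put

$$\theta(r)=x^{1/2}\big(1+x^{1/2}rx^{1/2}\big)^{-1}x^{1/2}.$$

This lies in $\mathcal B_+$ by Proposition 3, and $\theta(0)=x$. If $s_m\downarrow0$, then $s_m\to0$ strongly, so $\theta(r+s_m)\uparrow\theta(r)$. Hence

$$\mathcal R=\{r\in\mathcal B_+;\ \gamma(\theta(r))>t\}$$

is admissible.

Apply Lemma 3 to $f_n=-(x+1/n)^{-1}$ and put $l_j=-a_j$. The $l_j$ increase, and

$$l_j\le(x+1/j)^{-1}+r_j,\qquad \sup_jw(l_j)\ge w\big((x+1/n)^{-1}\big)$$

for all $n$ and $w\in Q^+$. On states the last expression is at least $(\|x\|+1)^{-1}$. Since the state space is compact, $l_j$ is positive and invertible for large $j$. Discard the earlier terms and put $k=\lim l_j^{-1}\in\mathcal K$. Lemma 4 gives $k\le x+1/n$ for all $n$, so $k\le x$.

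For $\eta>0$, replacing $x$ by $x+\eta$ in the formula for $\theta(r)$ gives $((x+\eta)^{-1}+r)^{-1}$. This decreases to $\theta(r)$ in norm as $\eta\downarrow0$. Consequently

$$l_j^{-1}\ge\big((x+1/j)^{-1}+r_j\big)^{-1}\ge\theta(r_j).$$

Thus $\gamma(l_j^{-1})>t$, and so $\gamma(k)\ge t$. ∎

If $c$ is a finite Choquet capacity on a compact metrizable space, with $c(\emptyset)=0$, the choice $\gamma(x)=\int_0^\infty c(\{x\ge s\})\,ds$ gives back Choquet's theorem for Borel sets.

## § 5. Monotone limits and duality

We return to a general $E$. Define the *inner value* by

$$M^i(z)=\sup\ \inf_jM(a_j),$$

where the supremum is over decreasing sequences in $E$ with $\inf_jw(a_j)\le w(z)$ for all $w\in Q^+$.

For the larger class $\mathcal B_w$ we need one more lemma. Its bookkeeping resembles Henkin's construction of a model. By the sequential closure of a set we mean the smallest sequentially closed set containing it.

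LEMMA 5. *Let $U\subset\mathcal B_w$ be such that $\mathcal B_w\setminus U$ is sequentially closed. Every $f\in U$ lies in the sequential closure of a convex subset of $U\cap E$.*

PROOF. Call a finite set *good* if its convex hull lies in $U$. Let $F$ be good, $g\in F$, and $g_m\to g$ in $\mathcal B_w$. We claim that $F\cup\{g_m\}$ is good for all large $m$.

Otherwise, along a subsequence, there are $\lambda_m\in[0,1]$ and $u_m\in\operatorname{conv}F$ with $(1-\lambda_m)u_m+\lambda_mg_m\notin U$. We may assume that $\lambda_m\to\lambda$ and $u_m\to u\in\operatorname{conv}F$. Then $(1-\lambda)u+\lambda g\notin U$, although it lies in $\operatorname{conv}F$. This proves the claim.

The space $\mathcal B_w$ arises from $E$ by taking sequential limits transfinitely, so each of its elements has a countable ordinal rank. For each $g\in\mathcal B_w\setminus E$, fix a sequence $g_m\to g$ of elements of smaller rank. The smallest set containing $f$ and closed under the maps $g\mapsto g_m$ is countable. List its elements, each infinitely often.

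Start with $F_0=\{f\}$. If the $j$-th listed element $g$ lies in $F_{j-1}\setminus E$, choose $m\ge j$ so that $F_j=F_{j-1}\cup\{g_m\}$ is good. Otherwise put $F_j=F_{j-1}$.

By induction on the rank, every element of $\bigcup F_j$ lies in the sequential closure of $E\cap\bigcup F_j$. The convex hull of the latter set is contained in $U$. ∎

The next theorem applies to the values of § 1 whenever its compactness hypothesis holds and duality is known for data in $E$. We list only the properties of $M$ that are used.

THEOREM 3. *Let $S^*\subset Q^+$ be nonempty, convex and $\sigma(W,E)$-compact, and put $M^*(z)=\sup_{w\in S^*}w(z)$. Let $M:Z\to(-\infty,\infty]$ be increasing, with $M\ge M^*$ on $Z$ and $M=M^*$ on $E$. Then the following are equivalent:*

(a) *$M(z_n)\to M(z)$ whenever $z_n\uparrow z$ in $\mathcal B$;*

(b) *$M=M^i$ on $\mathcal B$;*

(c) *$M=M^*$ on $\mathcal B$.*

*Moreover, $M=M^*$ on $\mathcal B_w$ if and only if $M(z)\le\liminf M(z_n)$ whenever $z_n\to z$ in $\mathcal B_w$.*

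PROOF. Let $\{a_j\}$ be as in the definition of $M^i(z)$, with $M(a_j)\ge t$ for all $j$. The compact sets $\{w\in S^*;\ w(a_j)\ge t\}$ are nonempty and decrease. A common point $w$ satisfies $w(z)\ge t$. Hence

$$M^i\le M^*\le M,$$

and (b) implies (c). Theorem 1 shows that (a) implies (b). Interchanging two suprema shows that (c) implies (a).

In the last assertion, necessity holds because $M^*$ is lower semicontinuous. For sufficiency, let $f\in\mathcal B_w$ and $M(f)>t$. Lemma 5, applied to $U=\{z\in\mathcal B_w;\ M(z)>t\}$, gives a convex set $C\subset E$ on which $M^*>t$ and whose sequential closure contains $f$. By Proposition 2, some $w\in S^*$ satisfies $w\ge t$ on $C$. Then $w(f)\ge t$. ∎

## § 6. The case of covering programs

We now verify the continuity hypothesis for a class of programs. The use of Mazur's lemma for this purpose is standard in nonlinear potential theory (cf. [13]).

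Let $D$ be a real linear space with a seminorm $N$. Let $T:D\to E$ be linear and $w_0\in Q^+$. Assume, for some constant $C$:

(H1) $T(D)$ contains an interior point of $E_+$.

(H2) The completion of $D/\{N=0\}$ is reflexive, and $|w_0(Tx)|\le CN(x)$ on $D$.

(H3) For each $x\in D$ there is $x'\in D$ with $\pm Tx\le Tx'$ and $N(x')\le CN(x)$.

Put $q(x)=w_0(Tx)+N(x)$. A *cover* of $z\in Z$ is a sequence $x_0,x_1,\dots$ in $D$ such that $Tx_i\ge0$ for $i\ge1$, and $w(z)\le\sum_iw(Tx_i)$ for all $w\in Q^+$. Its cost is $\sum_iq(x_i)$. The *outer value* $M^e(z)$ is the infimum of the costs of the covers of $z$.

THEOREM 4. *Under* (H1)–(H3), *every $f\in\mathcal B_w$ satisfies*

$$M^e(f)=\sup\{w(f);\ w\in Q^+,\ w(Tx)\le q(x)\text{ for all }x\in D\}.$$

*On $\mathcal B$, the functional $M^e$ also equals its inner value.*

PROOF. Let $S^*$ be the set of functionals on the right. It contains $w_0$. Clearly $M^e$ is increasing and $M^e\ge M^*$.

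For $a\in E$ put $p(a)=\inf\{q(x);\ Tx\ge a\}$. This is sublinear, and (H1) gives $w_0(a)\le p(a)\le\mathrm{const}\cdot\|a\|$. The linear functionals dominated by $p$ are exactly the members of $S^*$. Thus $S^*$ is compact, and the Hahn–Banach theorem gives $M^e\le p=M^*$ on $E$.

By Theorem 3, it remains to show that $M^e(f)\le t$ whenever $f_n\to f$ and $M^e(f_n)<t$ for all $n$.

Let $\varepsilon>0$, and let $\{x_{n,i}\}_i$ be a cover of $f_n$ of cost less than $t$. Choose $i_n$ with $\sum_{i>i_n}q(x_{n,i})<\varepsilon2^{-n}$, and put $y_n=\sum_{i\le i_n}x_{n,i}$. Then

$$q(y_n)<t,\qquad N(y_n)\le t-w_0(f_n).$$

So $\{y_n\}$ is bounded. By (H2) and Mazur's lemma there are $v_j\in\operatorname{conv}\{y_n;\ n\ge j\}$ with $\sum_jN(v_{j+1}-v_j)<\varepsilon$. By (H3) there are $d_j\in D$ with

$$\pm T(v_{j+1}-v_j)\le Td_j,\qquad \sum_jq(d_j)\le C(1+C)\varepsilon.$$

In particular $Td_j\ge0$.

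Let $g_j$ be the convex combination of the $f_n$ with the same coefficients as $v_j$. Then $g_j\to f$, and for every $w\in Q^+$,

$$w(g_j)\le w(Tv_1)+\sum_kw(Td_k)+\sum_n\sum_{i>i_n}w(Tx_{n,i}).$$

The right side does not depend on $j$. Its terms therefore form a cover of $f$, of cost at most $t+C(1+C)\varepsilon+\varepsilon$. ∎

COROLLARY. *Let $\mathfrak A$ be a unital C\*-algebra. Let $D$ be a real linear space of self-adjoint elements that contains $1$ and is closed under $a\mapsto|a|$. Let $\mathcal E$ be a non-negative quadratic form on $D$ with $\mathcal E(|a|)\le\mathcal E(a)$. Then for every $f\in\mathcal B_w$,*

$$\inf\Big\{\sum_i\mathcal E(a_i)^{1/2};\ 0\le a_i\in D,\ f\le\sum_ia_i\Big\}=\sup\{w(f);\ w\ge0,\ w(a)^2\le\mathcal E(a)\text{ on }D\}.$$

*Here $f\le\sum a_i$ is understood state by state.*

PROOF. Let $T$ be the inclusion, $w_0=0$ and $N=\mathcal E^{1/2}$. The first term of a cover may be replaced by its absolute value. ∎

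The hypothesis on $\mathcal E$ is the contraction property of the Dirichlet forms of Albeverio and Høegh-Krohn [1], whose finite-energy states are studied in [6]. In the situation of the corollary, a Borel projection has outer capacity zero exactly when every state of finite energy annihilates it.

Next let $\mathfrak A=\mathfrak A_1\otimes\mathfrak A_2$ be the minimal tensor product of two unital C\*-algebras with states $\varphi$ and $\psi$. Let $\Pi$ be the set of states of $\mathfrak A$ with marginals $\varphi$ and $\psi$, and put $\alpha(f)=\sup_{w\in\Pi}w(f)$.

Skalski, Todorov and Turowska [15] proved a duality formula for $f\in\mathfrak A_+$. For commutative algebras, the Borel duality theorem is due to Kellerer [12]; for the statement on null sets see also Haydon and Shulman [11].

THEOREM 5. *Let $f\in\mathcal B_w$ with $0\le f\le1$. Then*

$$\alpha(f)=\inf\{\varphi(a)+\psi(b);\ f\le a\otimes1+1\otimes b\},$$

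*where $a$ and $b$ range over limits of bounded increasing sequences of positive elements of $\mathfrak A_1$ and $\mathfrak A_2$.*

*If $\alpha(f)=0$, there are Borel projections $p_1\in\mathfrak A_1^{**}$ and $p_2\in\mathfrak A_2^{**}$ with $\varphi(p_1)=\psi(p_2)=0$ and $f\le(p_1\otimes1)\vee(1\otimes p_2)$.*

PROOF. Clearly $\alpha(f)$ is at most the infimum. Fix $0<\eta<1$. On pairs of self-adjoint elements put

$$T(a,b)=a\otimes1+1\otimes b,\qquad N(a,b)=\eta^2\big(\varphi(a^2)^{1/2}+\psi(b^2)^{1/2}\big),$$

and let $w_0=\varphi\otimes\psi$. Then (H1)–(H3) hold, with $(a,b)'=(|a|,|b|)$. If $T(a,b)\ge0$, testing on product states shows that we can make $a,b\ge0$ by moving a constant from one to the other.

The function $g(s)=(1+\eta)s/(1+\eta s)$ is operator monotone and subadditive on $[0,\infty)$. It satisfies $g(s)\le(1+\eta)s$ and $g(s)\le2/\eta$, and $g(s)\ge s$ on $[0,1]$.

Let $c\in\mathfrak A$ with $0\le c\le1$. The Hahn–Banach step in the proof of Theorem 4, with $N=0$, gives $a,b\ge0$ with $c\le T(a,b)$ and $\varphi(a)+\psi(b)<\alpha(c)+\eta$. Since $a\otimes1$ and $1\otimes b$ commute,

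$$c\le g(c)\le T(g(a),g(b)),\qquad q(g(a),g(b))\le\alpha(c)+7\eta.$$

Hence each $w\in S^*$ satisfies $w(c)\le\alpha(c)+7\eta$ for all such $c$. Proposition 2, applied to $\Pi-w$, gives a single $w'\in\Pi$ with $w(c)\le w'(c)+7\eta$ for all such $c$. By Kaplansky's density theorem this inequality also holds at $f$. Theorem 4 now provides a cover of $f$ of cost less than $\alpha(f)+8\eta$.

Since $f\ge0$ and the state space is compact, some partial sum of this cover is at least $-\eta$. Combine its terms and add $\eta$, so that all terms are positive. Moving constants as above, we obtain increasing positive sequences $u_n\in\mathfrak A_1$ and $v_n\in\mathfrak A_2$ with

$$w(f)\le\sup_nw(T(u_n,v_n))\quad(w\in Q^+),\qquad \varphi(u_n)+\psi(v_n)<\alpha(f)+9\eta.$$

Put $a=\lim g(u_n)$ and $b=\lim g(v_n)$. Lemma 4, with $l_n=1+\eta T(u_n,v_n)$ and $y=1+\eta f$, yields

$$f\le g(f)\le\lim_ng(T(u_n,v_n))\le a\otimes1+1\otimes b.$$

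As $\varphi(a)+\psi(b)\le(1+\eta)(\alpha(f)+9\eta)$, the formula follows.

Now suppose that $\alpha(f)=0$. Choose pairs $a_n,b_n$ as in the formula, with $\varphi(a_n)+\psi(b_n)\le4^{-n}$. Put

$$l_j=1+\sum_{n\le j}2^na_n,\qquad h_1=\lim_jl_j^{-1},$$

and let $p_1=1-\lim_nh_1^{1/n}$ be the kernel projection of $h_1$. It is Borel by Proposition 3. The Schwarz inequality gives

$$\varphi(p_1)^2\le\varphi(l_j)\,\varphi(p_1l_j^{-1}p_1)\le2\varphi(p_1l_j^{-1}p_1)\to0.$$

Also $h_1^{1/2}a_nh_1^{1/2}\le2^{-n}$. Define $h_2$ and $p_2$ likewise, and let $d=h_1^{1/2}\otimes h_2^{1/2}$. Then $dfd\le2^{1-n}$ for all $n$. So $f$ vanishes on the support of $d$, which is $(1-p_1)\otimes(1-p_2)$. ∎

## § 7. Counter examples

Three examples mark the limits of these results. The first shows that $\mathcal B$ cannot be replaced by $\mathcal B_w$ in Theorem 1, or in the equivalence of (a) and (c) in Theorem 3.

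EXAMPLE 1. Let $E=\mathbb R\times c_0$ and $E_+=\{(t,x);\ t\ge\|x\|\}$. Then $Z=\mathbb R\times\ell^\infty$, and $Q$ is given by the same inequality. Convergent monotone sequences converge in norm, so $\mathcal B=E$, whereas $\mathcal B_w=Z$.

Take $X=P=E$, let $A$ be the inclusion, and put $y_0(t,x)=t$. Then $S^*=\{y_0\}$ and

$$M(t,x)=t+\operatorname{dist}(x,c_0),\qquad M^*(t,x)=t.$$

Thus $M$ is continuous along all convergent monotone sequences in $Z$. Nevertheless $M>M^*\ge M^i$ outside $E$.

The second shows that reflexivity cannot be omitted from Theorem 4, and that condition (a) is not automatic.

EXAMPLE 2. Let $F=\{0,1,\frac12,\frac13,\dots\}\times\{1,2\}$ and $D=E=C(F)$. Let $T$ be the identity, $w_0=0$, and

$$N(a)=\max_s\big(|a(s,1)|+|a(s,2)|\big).$$

Let $f$ be the indicator of $\{(0,1)\}\cup\{(s,2);\ s>0\}$. It is the limit of the continuous indicators of the sets $\{(s,1);\ s<1/m\}\cup\{(s,2);\ s\ge1/m\}$. Each of these has $N=1$, so $M^*(f)\le1$.

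The sum $l$ of any cover of $f$ is lower semicontinuous. Hence $\liminf_{s\to0+}(l(s,1)+l(s,2))\ge2$, and $M^e(f)\ge2$.

The third shows that the sequence in Theorem 1 may have to be unbounded, even when $E$ has an order unit and $\gamma$ is linear.

EXAMPLE 3. Consider triples $(t,(x_n),(y_n))$, where $t\in\mathbb R$, each $x_n$ is a convergent sequence with limit $x_n(\infty)$, each $y_n$ lies in $c_0$, and only finitely many $x_n,y_n$ are nonzero. Define the functionals

$$w_0=t,\qquad \xi_{n,i}=t+x_n(i)\quad(i\le\infty),\qquad \zeta_{n,i}=t+y_n(i),$$

$$\chi_{k,i}=w_0+\sum_{n\le k}(\xi_{n,i}-\xi_{n,\infty}+\zeta_{n,i}-w_0).$$

Let $E$ be the completion for the supremum of their moduli, and let $E_+$ be the cone on which they are all non-negative. The unit ball is the order interval $[-e,e]$, where $e=(1,0,0)$. Hence bounded monotone sequences converge in $Z$.

Let $a_{n,m}$ have $x_n=1_{(m,\infty]}$, $y_n=1_{[1,m]}$, and all other entries zero. As a sequence in $m$, it is the sum of a bounded decreasing sequence and a bounded increasing one, so it converges to some $g_n\in\mathcal B$. All $\chi_{k,i}$ vanish on $a_{n,m}$, whence $a_{n,m}\ge0$ and $\sum_{n\le k}a_{n,m}\le e$. Therefore $g=\sum_ng_n$ lies in $\mathcal B$, with $w_0(g)=0$ and $\zeta_{n,i}(g)=1$.

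Suppose that $l\ge g$ is the limit of a bounded increasing sequence in $E$, and that $w_0(l)\le\frac12$. Then $l$ is $\sigma(W,E)$-lower semicontinuous on $Q^+$. Since $\xi_{n,i}\to\xi_{n,\infty}$ in that topology,

$$\|l\|\ge\liminf_{i\to\infty}\chi_{k,i}(l)\ge k/2\qquad\text{for every }k,$$

which is impossible. So for $\gamma=w_0$, $f=-g$ and $t=-\frac12$, no sequence as in Theorem 1 is bounded.
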